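# Approximation Guarantees and Lower Bounds for Multilevel Graph Partitioning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze the cuts that multilevel partitioning finds in general graphs. Suppose that the matchings used for coarsening must avoid a set of edges chosen by Jacobi sweeps, and that a constant slack in the balance is allowed. We prove that on every connected unweighted graph with $m$ edges the method then comes, with high probability, within a factor $(\log m)^{O(\log\log m)}$ of the best balanced cut in nearly-linear time. In time $m^{1+\epsilon}$ the factor is polylogarithmic.

Unrestricted heavy-edge matching can lose a factor $\Omega(n)$ when the edge weights lie within a factor of two of each other, and $\Omega(\sqrt n/\log^2 n)$ on unweighted graphs. This happens even if a coarsest graph of constant size is cut optimally and the refinement makes any number of non-worsening moves of up to $n/10$ vertices each.

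**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Graph algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Multilevel Methods, Graph Partitioning, Graph Coarsening

## 1. INTRODUCTION

We give a multilevel partitioner, `Multilevel`, whose input is a connected unweighted graph with $m$ edges, positive vertex weights $\mu$ summing to 1, a target $b\le 1/2$ and a tolerance $\delta<b/2$. Let OPT be the least number of edges leaving a set $S$ with $|\mu(S)-b|\le\delta$, assuming such a set exists. In time $(m+\delta^{-3})\log^{O(1)}m$, and with high probability, the algorithm finds a set $X$ with $|\mu(X)-b|\le 2\delta$ that is left by at most

$$(\log m)^{O(\log\log m)}\,\mathrm{OPT}/\delta$$

edges. For fixed $\epsilon\in(0,1/2)$, time $(m^{1+\epsilon}+\delta^{-3})\log^{O(1)}m$ reduces the first factor to $(\log m)^{O(\log(1/\epsilon))}$.

Like Metis [14] and Chaco [12], the algorithm repeatedly contracts disjoint pairs of vertices, cuts the resulting graph, and carries the cut back. It has one additional step, `Freeze`, which from time to time forbids the contraction of some edges. `Freeze` only averages numbers between neighbors and increments counters. The other edges may be matched by any maximal matching heuristic. Any refinement may be used that respects the balance and does not worsen the cut.

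We also prove that the usual coarsening rules admit no comparable guarantee. Theorem 6.2 exhibits graphs with a bisection of $O(1)$ edges on which heavy-edge coarsening, followed by refinement of the kind described in the abstract, cuts $\Omega(n)$ edges. Theorem 6.6 exhibits unweighted graphs on which *every* maximal matching loses a factor $\Omega(n)$, unless the last refinement moves more than a quarter of the vertices.

### 1.1 Multilevel Methods

When introducing their nearly-linear time partitioner, Spielman and Teng [25, Section 1.3] observed that the multilevel methods were the practical winners, and that nothing had been proved about their cuts in general graphs. Karypis and Kumar [13] had analyzed finite-element meshes under assumptions about the coarsening. Later, Loukas [18] related the cuts of a coarse graph to how well it preserves a subspace, and Gottesbüren et al. [9] obtained a linear running time. We know of no earlier approximation guarantee on general graphs for a Metis-style scheme.

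It is known from practice that matchings sometimes contract the wrong edges [1], and Safro, Sanders and Schulz [24] built instances that are hard in experiments. Our lower bounds do for these heuristics what the examples of Guattery and Miller [10] do for spectral partitioning.

### 1.2 Approximation Algorithms

Given a balanced cut of sparsity $\phi$, the algorithm of [25] finds one of sparsity about $\phi^{1/3}$. Spectral methods reach $\sqrt\phi$ in nearly-linear time [20]. Our bound is linear in $\phi$, although it too comes from random-walk computations.

Semidefinite programming gives ratio $O(\sqrt{\log n})$ [3], and maximum flows give a polylogarithmic ratio in nearly-linear time [15, 21]. We do not improve on these ratios. Our contribution is to show that the multilevel scheme comes close to them after one change, and can be very far from them without it. The upper bound concerns the modified scheme and not the existing programs, and its logarithmic factors are large.

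The closest hierarchical constructions are those of Räcke [22] and Mądry [19], and the expander hierarchy of Goranci, Räcke, Saranurak and Tan [8]. They rely on low-stretch trees or on flows. Hanauer et al. [11] build expander hierarchies from random walks, with a quadratic loss in the expansion at each level. Our Lemma 4.1 serves the purpose that boundary-linkedness serves in [8]. Taking ever larger steps as the graph shrinks is an idea from [19].

### 1.3 Frozen Edges

Put random numbers on the vertices, smooth them by Jacobi sweeps, and round them to integers. An edge whose ends receive different integers is a poor candidate for contraction. This is essentially the *algebraic distance* heuristic of Ron, Safro and Brandt [23], which was applied to partitioning in [24]. For this rule alone, our analysis gives a bound of the order $\sqrt\phi$.

To do better, we repeat the experiment, adding 1 to the length of an edge each time its ends disagree. An entropy bound shows that the total length grows slowly. A harmonic sum shows that, on average over the rounds, *every* edge disagrees rarely relative to its length. This holds in particular for the edges of the unknown optimal cut, and it lets us move that cut onto frozen edges at polylogarithmic cost.

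Rounded Cauchy projections come from [5], and entropy bounds for nearby random walks appear in [4]. Lemma 4.3 follows the pattern of Ledoux's proof of Buser's inequality [17]. Lengthening overloaded edges goes back at least to [22], and was combined with electrical flows and $\ell_1$ sketches in [7].

## 2. NOTATION

The input $G$ is connected, has $n\ge5$ vertices, and has positive integer edge weights $w$ of total $m$. For an unweighted graph, $m$ is the number of edges. In all cases $n\le m+1$. We write $\partial S$ for the set of edges leaving $S$, and $\mathrm{cut}(S)=w(\partial S)$.

Contraction adds up vertex weights, adds up the weights of parallel edges, and deletes loops. We identify a set in a contracted graph with its preimage in $G$. This changes neither its weight $\mu$ nor its cut.

We count exact real operations, including the drawing of uniform and Cauchy variables. A standard Cauchy variable $Z$ satisfies $\Pr[|Z|\ge1]=1/2$ and $\Pr[|Z|>y]\le 1/y$. If $\xi$ has independent standard Cauchy entries, then $\langle z,\xi\rangle$ is distributed as $\|z\|_1Z$.

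## 3. SMOOTHING

In this section and the next, $H=(U,F,w)$ is a contraction of $G$, and $W$ is a number with $\max(1,w(F))\le W\le m$. For an integer $r\ge1$, let

$$K\stackrel{\rm def}{=}4r\ln(4r)\sqrt{\ln n}.$$

Given edge lengths $\ell_e\ge1$, we define

$$c_e=w_e/\ell_e,\qquad d(v)=\sum_{e\ni v}c_e,\qquad a(v)=W\mu(v)+\sum_{e\ni v}w_e\ell_e .$$

Note that $d(v)\le a(v)$. Let $L$ be the Laplacian with weights $c_e$, let $A=\mathrm{diag}(a)$, and set

$$Q=A+K^2L,\qquad R=Q^{-1}A .$$

The matrix $Q$ is strictly diagonally dominant with non-positive off-diagonal entries, so $Q^{-1}$ is entrywise non-negative. Since $Q\mathbf 1=A\mathbf 1$, each row $R_v$ of $R$ is a probability vector. It is a form of personalized PageRank [2]. We let

$$\rho(u,v)\stackrel{\rm def}{=}\|R_u-R_v\|_1 .$$

The algorithm never computes $R$ or $\rho$.

> `Separate`$(H,W,r,\ell)$
>
> (1) Draw independent standard Cauchy variables $\xi(v)$, and set $x=\xi$.
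>
> (2) Repeat $\lceil (K^2+1)\ln(4K)\rceil$ times, for all $v$ simultaneously:
> $$x(v)\leftarrow\frac{a(v)\xi(v)+K^2\sum_u c_{uv}x(u)}{a(v)+K^2d(v)} .$$
>
> (3) Draw one $\theta$ uniformly from $[0,1]$, and give each $v$ the label $\lfloor x(v)+\theta\rfloor$.

A call *separates* two vertices if their labels differ. We denote the probability of this by $\pi(u,v)$. For an edge $e=uv$ we also write $\pi_e$ and $\rho_e$.

**LEMMA 3.1 (SEPARATE).** *For all lengths $\ell\ge1$,*

*i. every pair of vertices satisfies $\rho(u,v)\le4\pi(u,v)+1/K$, and*

*ii. every $f\in\mathbb R^U$ satisfies*
$$\sum_{e=uv\in F}w_e\pi_e\,\big(f(u)^2+f(v)^2\big)\le f^TQf/r .$$

Part ii says that few edges are separated in any region described by a smooth function $f$. It follows from the next estimate.

**LEMMA 3.2 (ENTROPY BOUND).** *For every $f\in\mathbb R^U$,*
$$\sum_{e=uv\in F}w_e\rho_e\,\big(f(u)^2+f(v)^2\big)\le\frac{\sqrt{2\ln n}}{K}\,f^TQf .$$

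PROOF. Let $\eta(v)\in[0,\ln n]$ be the entropy of $R_v$. Let $\gamma(v)=\sum_u c_{uv}\rho(u,v)^2$ and $\Gamma=\mathrm{diag}(\gamma)$. Row $v$ of the equation $QR=A$ expresses $R_v$ as a mixture:

$$\big(a(v)+K^2d(v)\big)R_v=a(v)\mathbf 1_{\{v\}}+K^2\sum_u c_{uv}R_u .$$

The entropy of a mixture equals the average entropy of its components plus their average relative entropy with respect to the mixture. By Pinsker's inequality, the relative entropy of $R_u$ with respect to $R_v$ is at least $\rho(u,v)^2/2$. Dropping the non-negative contribution of $\mathbf 1_{\{v\}}$ gives

$$\big(a(v)+K^2d(v)\big)\eta(v)\ge K^2\sum_u c_{uv}\big(\eta(u)+\rho(u,v)^2/2\big).$$

That is, $Q\eta\ge K^2\gamma/2$ entrywise. Multiplying by $Q^{-1}$ shows that the non-negative matrix $Q^{-1}\Gamma$ has row sums at most $2\ln n/K^2$. This bounds its eigenvalues, which are those of $Q^{-1/2}\Gamma Q^{-1/2}$. Hence

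$$f^T\Gamma f\le(2\ln n/K^2)\,f^TQf .$$

Now write $w_e=\sqrt{w_e\ell_e}\sqrt{c_e}$. By Cauchy–Schwarz, the sum in the lemma is at most $(f^TAf)^{1/2}(f^T\Gamma f)^{1/2}$. The claim follows because $f^TAf\le f^TQf$. □

PROOF OF LEMMA 3.1. Every update takes a convex combination, so step (2) ends with $x=\tilde R\xi$ for a row-stochastic matrix $\tilde R$. The iteration has fixed point $R\xi$. As $d\le a$, each sweep multiplies the $\ell_\infty$ distance to this point by at most $K^2/(K^2+1)$. The initial distance is at most $2\|\xi\|_\infty$. So each row of $\tilde R-R$ has $\ell_1$ norm at most $1/(2K)$, and $\tilde\rho=\|\tilde R_u-\tilde R_v\|_1$ is within $1/K$ of $\rho(u,v)$.

Given $x$, the labels of $u$ and $v$ differ with probability $\min(1,|x(u)-x(v)|)$. Therefore

$$\pi(u,v)=\mathbf E\min(1,\tilde\rho|Z|).$$

This is at least $\min(1,\tilde\rho)/2$, which is at least $\tilde\rho/4$ because $\tilde\rho\le2$. Part i follows. In the other direction,

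$$\pi(u,v)\le\int_0^1\min(1,\tilde\rho/t)\,dt\le\frac1{4r}+\tilde\rho\ln(4r)\le\frac1{2r}+\rho(u,v)\ln(4r).$$

We have $\sum_e w_e(f(u)^2+f(v)^2)\le f^TAf\le f^TQf$. Together with Lemma 3.2, this bounds the sum in part ii by $\big(\frac1{2r}+\frac{\sqrt2}{4r}\big)f^TQf\le f^TQf/r$. □

## 4. FREEZING EDGES

`Freeze` selects edges of total weight at most $W'$ that will be kept from contraction. Its aim is that any given sparse cut can be moved onto these edges.

> `Freeze`$(H,W,W',p)$, where $1\le W'\le W$ and $0<p<1/4$.
>
> (0) Set $q=\lceil16\ln(n^2/p)\rceil$, $r=\lceil5qW/(pW')\rceil$, and $\ell_e=1$ for all $e$.
>
> (1) Draw $I$ uniformly from $\{1,\dots,r\}$. Repeat $I-1$ times: call `Separate`, and add 1 to the length of each edge it separates.
>
> (2) Call `Separate` $q$ more times without changing the lengths. Freeze every edge separated by one of these $q$ calls.

A *cluster* is a connected component of the graph of unfrozen edges. The vertices of a cluster share a label in each call of step (2). So the frozen edges are exactly the edges between clusters.

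**LEMMA 4.1 (FREEZE).** *`Freeze` runs in time $W(W/W')^3(p^{-1}\log m)^{O(1)}$. There is a $D=O(p^{-2}\ln^5(m/p))$ such that, for each fixed $S\subseteq U$, the following hold with probability at least $1-4p$:*

*i. the frozen edges have total weight at most $W'$, and*

*ii. some union of clusters $S'$ satisfies*
$$\mathrm{cut}(S')\le D\,\mathrm{cut}(S)\qquad\text{and}\qquad\mu(S\triangle S')\le D\,\mathrm{cut}(S)/W' .$$

We first prove two lemmas. In their statements, $\ell$, $a$ and $\rho$ refer to the lengths used in step (2).

**LEMMA 4.2 (LENGTHS).** *We have $\mathbf E[a(U)]\le9W$, and every edge $e$ satisfies $\mathbf E[\rho_e/\ell_e]\le5\ln(4r)/r$.*

PROOF. Imagine that step (1) runs for $r$ rounds, and let a superscript $i$ denote values just before round $i$. Step (2) uses $\ell^I$, where $I$ is independent of this process.

Initially $a^1(U)\le3W$. Each round increases $a(U)$ by twice the weight it separates. By Lemma 3.1.ii with $f=\mathbf 1$, the conditional expectation of this increase is at most $a^i(U)/r$. Thus $\mathbf E[a^i(U)]\le3W(1+1/r)^r\le9W$.

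When $e$ is separated for the $j$th time, its length is $j$. So the sum of $1/\ell^i_e$ over the rounds that separate $e$ is at most $1+1/2+\dots+1/r\le\ln(4r)$. Taking expectations gives

$$\sum_{i=1}^r\mathbf E[\pi^i_e/\ell^i_e]\le\ln(4r).$$

Lemma 3.1.i now yields $\mathbf E[\rho_e^I/\ell_e^I]\le4\ln(4r)/r+1/K\le5\ln(4r)/r$. □

**LEMMA 4.3 (SMOOTHED INDICATOR).** *Let $\chi$ be the indicator vector of $S$, and let $h=R\chi$ and $g=h-\chi$. Then*
$$\Psi\stackrel{\rm def}{=}g^TAg+K^2h^TLh\le\frac{K^2}2\sum_{e\in\partial S}w_e\,\rho_e/\ell_e .$$

PROOF. The equation $Qh=A\chi$ says that $Ag=-K^2Lh$. Hence

$$\Psi=K^2(h-g)^TLh=K^2\chi^TLh\le K^2\sum_{uv\in\partial S}c_{uv}|h(u)-h(v)| .$$

Since $h(v)$ is the probability that $R_v$ gives to $S$, we have $|h(u)-h(v)|\le\rho(u,v)/2$. □

PROOF OF LEMMA 4.1. There are at most $2r$ calls to `Separate`, each making $O(K^2\ln K)$ sweeps. A sweep takes time $O(W)$, since $H$ is connected and has at most $W$ edges. This gives the running time.

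Define $h$, $g$ and $\Psi$ as in Lemma 4.3, and let $f=\min(h,1-h)$. Then $0\le f\le|g|$ and $|f(u)-f(v)|\le|h(u)-h(v)|$, so $f^TQf\le\Psi$. Let

$$Y=16\sum_{uv\text{ frozen}}w_{uv}\big(f(u)^2+f(v)^2\big)+4\sum_{uv\in F}w_{uv}\big(h(u)-h(v)\big)^2 .$$

Given the lengths, an edge $e$ is frozen with probability at most $q\pi_e$. Also $w_e\le rc_e$, because no length exceeds $r$. Lemma 3.1.ii therefore gives

$$\mathbf E[Y\mid\ell]\le16q\Psi/r+4r\Psi/K^2\le17q\Psi/r .$$

Put $\kappa=40\ln^3(4r)\ln n$. Lemmas 4.2 and 4.3 imply

$$\mathbf E[\Psi]\le\kappa r\,\mathrm{cut}(S),\qquad\mathbf E[Y]\le17q\kappa\,\mathrm{cut}(S).$$

By Lemma 3.1.ii with $f=\mathbf 1$ and Lemma 4.2, the expected frozen weight is at most $9qW/(2r)\le pW'$. By Markov's inequality, with probability at least $1-3p$, part i holds and

$$\Psi\le\kappa r\,\mathrm{cut}(S)/p,\qquad Y\le17q\kappa\,\mathrm{cut}(S)/p .\tag{1}$$

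As $K\ge4$, a pair with $\rho(u,v)>1/2$ has $\pi(u,v)\ge1/16$. The probability that some such pair lies in one cluster is at most $n^2(15/16)^q\le p$. Assume that this does not happen. Then $h$ varies by at most $1/4$ on each cluster.

Let $S'$ be the union of the clusters on which $\max h+\min h>1$. We have $h\ge3/8$ on $S'$ and $h\le5/8$ outside it. An edge from $u\in S'$ to $v\notin S'$ is frozen. If $f(u)$ and $f(v)$ are both less than $1/4$, then $h(u)>3/4$ and $h(v)<1/4$. Whether or not they are, the edge contributes at least $w_{uv}$ to $Y$. So

$$\mathrm{cut}(S')\le Y .$$

Moreover, $|g|\ge3/8$ on $S\triangle S'$, and $a\ge W\mu$. So

$$\mu(S\triangle S')\le8\,g^TAg/W\le8\Psi/W .$$

Part ii follows from (1) and $r\le6qW/(pW')$, with any $D\ge48q\kappa/p^2$. □

## 5. MULTILEVEL PARTITIONING

We coarsen in phases, each of which contracts the clusters found by one call to `Freeze`. Step (b.ii) is the two-hop matching of [16], which keeps stars from slowing the process.

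> `Coarsen`$(G,W_0,\dots,W_T)$, where $m=W_0\ge\dots\ge W_T\ge1$.
>
> (0) Set $H=G$.
>
> (1) For $t=0$ to $T-1$:
>
> (a) Call `Freeze`$(H,W_t,W_{t+1},1/(8T))$. Abort if the frozen weight exceeds $W_{t+1}$.
>
> (b) While $H$ has an unfrozen edge:
>
> - i. Choose any maximal matching of the unfrozen edges.
> - ii. Let each unmatched vertex that has an unfrozen edge choose a neighbor across such an edge. Pair up vertices that chose the same neighbor, leaving over at most one per neighbor.
> - iii. Contract the pairs from i and ii.
>
> (c) Unfreeze all edges.
>
> (2) Return $H$.

**THEOREM 5.1 (COARSEN).** *Let $1\le T=O(\log m)$ and $\tau=W_T$. With linear-time matching, `Coarsen` makes $O(T\log n)$ levels and runs in time*
$$\sum_{t<T}W_t\,(W_t/W_{t+1})^3\log^{O(1)}m .$$
*There is an $\alpha=(\log m)^{O(T)}$, depending only on $m$ and $T$, such that the following holds for each fixed set $S$ with probability at least $1/2$. A graph $H$ of total edge weight at most $\tau$ is returned, and some set $S'$ of its vertices satisfies*
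$$\mathrm{cut}(S')\le\alpha\,\mathrm{cut}(S)\qquad\text{and}\qquad\mu(S\triangle S')\le\alpha\,\mathrm{cut}(S)/\tau .$$

PROOF. Consider a cluster that currently has $z\ge2$ vertices. Every neighbor chosen in step (b.ii) is matched, by maximality. So the leftover vertices are no more numerous than the matched ones, and there are at most $z/2$ of them. The cluster shrinks to at most $3z/4$ vertices and stays connected. Phase $t$ thus has $O(\log n)$ levels, each costing $O(W_t)$. Lemma 4.1 accounts for the remaining time.

Let $S_0=S$. In phase $t$, apply Lemma 4.1 to $S_t$, which depends only on earlier phases, and call the resulting set $S_{t+1}$. All $T$ applications succeed with probability at least $1-4T/(8T)=1/2$. In that case $\mathrm{cut}(S_t)\le D^t\mathrm{cut}(S)$ and

$$\mu(S_t\triangle S_{t+1})\le D^{t+1}\mathrm{cut}(S)/\tau .$$

Take $S'=S_T$ and $\alpha=2D^T$. □

No cut of the final graph weighs more than $\tau$, so it remains only to find one with the right balance.

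**PROPOSITION 5.2 (BALANCE).** *In time $O(n+\delta^{-3}+\delta^{-2}\log n)$ one can find a set $X$ of vertices of $H$ such that $|\mu(X)-b|$ is within $\delta/2$ of its least possible value.*

PROOF. Call a vertex heavy if its weight exceeds $\delta/4$. There are at most $4/\delta$ of these. Round their weights down to multiples of $\delta^2/16$, and use dynamic programming to keep one subset for each attainable rounded sum. Subsets with the same rounded sum differ in true weight by at most $\delta/4$.

List the other vertices in any order. Each subset of them has weight within $\delta/4$ of some prefix of the list. For every kept subset, find the best prefix by binary search, and return the best combination. □

The parameter $B$ below is the work allowed per phase, as a multiple of $m$.

> `Multilevel`$(G,\mu,b,\delta,B)$, where $2\le B\le m$.
>
> (0) Set $T=\lceil\log_{4/3}(\log(Bm)/\log B)\rceil$.
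>
> (1) For each power of two $\tau\in[1,m]$, set $W_0=m$ and
> $$W_{t+1}=\max\big(\tau,\;W_t\,(W_t/(Bm))^{1/3}\big),$$
> and run `Coarsen`$(G,W_0,\dots,W_T)$ independently $\lceil\log_2m\rceil$ times.
>
> (2) Apply Proposition 5.2 to $G$ and to each graph returned. Among the resulting sets with $|\mu(X)-b|\le2\delta$, take one of least cut.
>
> (3) Carry this set back through its levels. Any refinement that keeps $|\mu(X)-b|\le2\delta$ and does not increase the cut may be applied.

**THEOREM 5.3 (MULTILEVEL).** *Let $G$ be connected, with positive integer edge weights of total $m$, and let $0<2\delta<b\le1/2$. Let $S$ be any set with $|\mu(S)-b|\le\delta$. Apart from the optional refinement, `Multilevel` runs in time $(Bm+\delta^{-3})\log^{O(1)}m$. With probability at least $1-1/m$, it returns a set $X$ with*
$$|\mu(X)-b|\le2\delta\qquad\text{and}\qquad\mathrm{cut}(X)\le(\log m)^{O(T)}\,\mathrm{cut}(S)/\delta .$$
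*For $B=2$ we have $T=O(\log\log m)$. For $B=m^\epsilon$ we have $T=\lceil\log_{4/3}(1+1/\epsilon)\rceil$.*

PROOF. Until the sequence reaches $\tau$, it satisfies $Bm/W_t=B^{(4/3)^t}$. Since $B^{(4/3)^T}\ge Bm$, it follows that $W_T=\tau$. In every phase $W_t(W_t/W_{t+1})^3\le Bm$, which gives the running time.

Let $\tau_0=2\alpha\,\mathrm{cut}(S)/\delta$, which is at least 1 because $G$ is connected. If $2\tau_0>m$, the set obtained from $G$ itself is admissible and has cut at most $2\tau_0$.

Otherwise, some $\tau\in[\tau_0,2\tau_0]$ is tried. With probability at least $1-1/m$, one of its runs satisfies the conclusion of Theorem 5.1. That coarse graph has a set $S'$ with $|\mu(S')-b|\le3\delta/2$. So Proposition 5.2 finds an admissible set in it, and the cut of that set is at most $\tau\le2\tau_0$. □

Two variants follow from the same proof.

- Suppose step (1) of `Freeze` is omitted. We can then use $\rho_e/\ell_e\le2$ in place of the second bound in Lemma 4.2, which multiplies $D$ by at most $r$ in each phase. The output satisfies $\mathrm{cut}(X)\le(\log m)^{O(T)}\sqrt{m\,\mathrm{cut}(S)/\delta}$. It is the lengths that remove the square root.
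- Suppose every phase divides $W_t$ by $\log^{C/\epsilon}m$, for a large constant $C$, until $\tau$ is reached. For fixed $\epsilon$, the total number of sweeps is then polylogarithmic, and the ratio is $(m/\mathrm{cut}(S))^\epsilon\log^{O(1)}m/\delta$.

## 6. LOWER BOUNDS

In this section all vertices of the input have equal weight. A cut is *balanced* if each side contains at least a third of them.

### 6.1 Heavy-Edge Matchings

**DEFINITION 6.1.** *A heavy-edge algorithm with parameter $N$ proceeds as follows.*

1. *At each level it visits the vertices in some order, and matches each unmatched vertex along a heaviest edge to an unmatched neighbor, if there is one. It then contracts the matching.*
2. *It stops at a graph with between 2 and $N$ vertices, and takes a minimum balanced cut of that graph.*
3. *While uncoarsening, it makes any number of moves. Each move leads to a balanced cut of no greater weight. At levels with more than $N$ vertices, each move changes the side of at most a tenth of the original vertices.*

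We place no limit on the time spent choosing moves. In our examples all vertices of a level have equal weight. So the definition covers Fiduccia–Mattheyses refinement [6] that abandons a pass after $N/10$ vertex moves without a gain.

**THEOREM 6.2 (HEAVY EDGES).** *Let $N\ge2$ and $n\ge\max(1024,16N)$ be powers of two. There is a graph on $n$ vertices, with degrees $O(\log n)$ and edge weights within a factor of two of each other, such that*

*i. some bisection cuts $N$ edges, and*

*ii. every heavy-edge algorithm with parameter $N$ cuts at least $n/6144$ edges.*

To construct the graph, let $n=2^k$ and $n/N=2^j$, and number the vertices $0,\dots,n-1$. A *$t$-block* is an interval $[i2^t,(i+1)2^t)$. Two $t$-blocks are *siblings* if together they form a $(t+1)$-block. Let $V_1$ and $V_2$ be the lower and upper $(k-1)$-blocks.

Write $y(v)=v\bmod2^j$. The *rank* of $v$ is $\lfloor\log_2y(v)\rfloor$, or $-1$ if $y(v)=0$. Splitting by the parity of the rank gives four *parts*, $V_i^{\rm even}$ and $V_i^{\rm odd}$. As $j\ge4$, each part has at least $(1/4+1/16)n/2>n/7$ vertices.

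An edge of *type* $t$ has weight $2k-t$. For $0\le t\le k-2$, each vertex $v$ whose bit $t$ is 1 sends one edge of type $t$, to

$$\begin{cases}v-y(v)+\lfloor y(v)/4\rfloor&\text{if $t$ is the rank of $v$,}\\ v-2^t&\text{otherwise.}\end{cases}$$

The edges of type $k-1$ form a matching of size $n/1024$, sent from $V_2^{\rm odd}$ to $V_1^{\rm even}$. Thus every edge of type $t$ is sent from a $t$-block to its lower sibling.

**LEMMA 6.3 (BLOCKS).** *After $t\le k-1$ levels of heavy-edge coarsening, the vertices are the $t$-blocks.*

PROOF. Suppose this holds for some $t\le k-2$. Sibling $t$-blocks are joined with weight $2^t(2k-t)$. The edges between two other $t$-blocks all have a single type $t'>t$, and each vertex of the upper block sends at most one of them. Their total weight is therefore smaller. So, in any visiting order, each vertex that chooses finds its sibling unmatched and takes it. □

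For a set $X$, let $\hat X$ be the union of the parts that have more than half of their vertices in $X$.

**LEMMA 6.4 (PARTS EXPAND).** *For every set $X$, $|X\triangle\hat X|\le5|\partial X|$.*

PROOF. Fix a part, and let $z$ be the number of cut edges inside it. Its vertices of rank $t$ form a set $Y_t$ that induces a hypercube. Choose a majority side for each $Y_t$, and let $x_t$ count its vertices on the other side. By the edge-isoperimetric inequality for the hypercube, $x_t$ is at most the number of cut edges inside $Y_t$. So $\sum_tx_t\le z$. If all majority sides agree, at most $z$ vertices of the part lie on the other side.

Otherwise, take the largest $t$ for which $Y_t$ and $Y_{t-2}$ disagree. Each vertex of $Y_t$ sends one edge to $Y_{t-2}$, and each vertex there receives at most four of these. Each such edge is cut or has an end in a minority. If $z_t$ of them are cut, then

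$$|Y_t|\le z_t+x_t+4x_{t-2}\le4z .$$

The part has at most $|Y_t|$ vertices of rank below $t$. Hence all but $5z$ of its vertices lie on one side. Summing over the parts proves the lemma. □

PROOF OF THEOREM 6.2. The set $V_1^{\rm even}\cup V_2^{\rm odd}$ has $n/2$ vertices. The only edges leaving it join $y=1$ to $y=0$, and there is one in each of the $N$ $j$-blocks. This proves i.

The set $V_1$ is a balanced cut of the coarsest graph, of weight at most $kn/512$. So every cut $X$ that the algorithm holds has at most this weight, and at most $n/512$ edges. By Lemma 6.4, $|X\triangle\hat X|<n/100$.

At the level with $N$ vertices, $X$ is a union of $j$-blocks. It then contains equal fractions of $V_i^{\rm even}$ and $V_i^{\rm odd}$, so $\hat X$ contains both or neither. As $X$ is balanced, $\hat X$ is $V_1$ or $V_2$.

A later move changes $\hat X$ on at most $n/10+2n/100<n/7$ vertices, and so does not change it at all. At the end, each edge of type $k-1$ is therefore cut or has an end in $X\triangle\hat X$. These edges form a matching, so $n/1024\le|\partial X|+5|\partial X|$. □

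**COROLLARY 6.5 (UNWEIGHTED GRAPHS).** *Fix $N$ as in Theorem 6.2. Suppose that the first level uses a uniformly random visiting order and uniformly random tie-breaking. There are arbitrarily large simple unweighted graphs, on $n'$ vertices, for which the output is $\Omega(\sqrt{n'}/\log^2n')$ times the minimum bisection with probability $1-o(1)$.*

PROOF. Replace each vertex of the graph above by a clique of size $M$, a power of two in $[nk^4,2nk^4)$. Replace each edge of weight $w$ by $w$ unit edges between the cliques, so that these *external* edges form a matching. There are at most $2nk^2$ of them.

Couple the first level with a run on the cliques alone. In that run, the vertex that chooses when $z$ vertices of its clique are unmatched is uniform in the clique, by symmetry. In the real run it would take an external edge with probability at most $1/z$. So the runs differ with probability at most $4nk^2(1+\ln M)/M=o(1)$.

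Suppose they agree. Inductively, after $1\le t<\log_2M$ levels, each clique consists of an even number of vertices, joined pairwise with weight $4^t$. The external weight at each vertex is at most $2^t$, so the next matching is again perfect inside the cliques. After $\log_2M$ levels we reach the graph of Theorem 6.2.

All cuts that the algorithm holds weigh at most $kn/512<M-1$, so none of them splits a clique. The proof of Theorem 6.2 applies and gives ratio $\Omega(n)$, while $n'=\Theta(n^2\log^4n)$. □

### 6.2 Arbitrary Maximal Matchings

The next bound holds for every rule that chooses maximal matchings, including the random rule of Chaco. It explains why `Freeze` forbids edges outright instead of giving them low priority. Its model of refinement is more restrictive than that of Definition 6.1, since it limits the total change made at the finest level.

**THEOREM 6.6 (MAXIMAL MATCHINGS).** *For $n=20s$ there is an unweighted graph on $n$ vertices with a bisection of $9s$ edges and the following property. Let $X_1$ be any cut that survives the contraction of any maximal matching. Then every balanced cut $X$ with $|X\triangle X_1|\le n/4$ has at least $s^2$ edges.*

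PROOF. Take two copies $P_1$ and $P_2$ of $K_{s,9s}$, and join their large sides by a perfect matching of $9s$ *rungs*. In a maximal matching, at most $2s$ rungs have an end matched into a small side. The other rungs, at least $7s$ of them, must belong to the matching. So $X_1$ differs from each of $P_1$ and $P_2$ on at least $7s$ vertices. It follows that $X$ differs on at least $2s$ vertices from each of $\emptyset$, $P_1$, $P_2$ and $P_1\cup P_2$.

Suppose $X$ contains fractions $x$ and $y$ of the small and large sides of $P_i$. It cuts $9s^2\lambda$ edges of $P_i$, where $\lambda=x(1-y)+y(1-x)$. We have $\lambda\ge\min(y,1-y)$ and $\lambda\ge|x-y|$. Since $|X\cap P_i|=10sy+s(x-y)$,

$$\min\big(|X\cap P_i|,|P_i\setminus X|\big)\le11s\lambda .$$

These two minima sum to at least $2s$. So $X$ cuts at least $18s^2/11$ edges. □
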